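\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Doubly Exponential Bounds for the Stochastic Map Filter]{Sharp Doubly Exponential Bounds on Propagation of Chaos for the Ensemble Stochastic Map Filter}
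\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 60G35, 65C35; secondary 93E11}
\keywords{nonlinear filtering, ensemble stochastic map filter, propagation of chaos, lower bounds, catastrophic filter divergence}

\begin{document}

\begin{abstract}
The ensemble stochastic map filter extends the ensemble Kalman filter by regressing on a triangular family of features. For Lipschitz models and features with sub-Gaussian noise, Jorgensen, Baptista, Hoffmann, and Marzouk proved that its $N$ particles approach an i.i.d.\ mean-field ensemble at the rate $N^{-1/2}$, with a constant that depends on the number $J$ of steps. We determine the worst-case growth of this constant in every fixed state dimension $n\ge2$. It is $\exp(\Theta(n^J))$ at fixed confidence and $\exp(\Theta(Jn^J))$ in expectation. In particular, $\exp(Cn^J)$ particles suffice. For a smooth strict contraction with Gaussian noise, $\exp(n^J)$ particles do not suffice under any coupling, although the features include all linear functions. We also construct a stable linear-Gaussian model with sparse linear features whose mean-field limit is the Kalman filter, while every ensemble of $N\ge2$ particles diverges almost surely at a doubly exponential rate. If the dynamics are linear and the features include all linear functions, the optimal base for the bound in expectation drops from $n$ to $1/(2\sin\frac{\pi}{4n+2})$, which is the golden ratio for $n=2$. If the features consist of all linear functions together with bounded ones, doubly exponential growth cannot occur.
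\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem Statement}
Let the state $X^j\in\R^n$ and the observation $Y^j\in\R^m$ follow the hidden Markov model
\begin{equation}\label{eq:model}
X^{j}=\Psi(X^{j-1})+\xi^{j-1},\qquad Y^j=h(X^j)+\eta^j,\qquad X^0\sim\mu^0 .
\end{equation}
The \emph{ensemble stochastic map filter} (EnSMF) of Spantini, Baptista, and Marzouk \cite{SBM} approximates $\Law(X^j\mid Y^{1:j})$ by $N$ equally weighted particles. We study the formulation in \cite[Section 4.2]{JBHM}. It is specified by a regularization level $\sigma>0$ and by vectors of \emph{features} $f_i(x,y)=f_i(x_{1:i-1},y)$, $1\le i\le n$. For a joint forecast $(x,y)\sim\pi$, set
\begin{equation}\label{eq:theta}
\theta_i=\theta_i(\pi)=\bigl[\Cov(f_i(x,y))\bigr]_\sigma^{-1}\Cov(f_i(x,y),x_i),
\end{equation}
where $[\,\cdot\,]_\sigma$ raises every eigenvalue below $\sigma$ to $\sigma$. Given an observed value $y^\star$, the analysis map $w=T^\pi_{y^\star}(x,y)$ is computed one coordinate at a time:
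\begin{equation}\label{eq:update}
w_i=x_i-\theta_i^\top\bigl(f_i(x,y)-f_i(w,y^\star)\bigr),\qquad i=1,\dots,n .
\end{equation}

The particles $x_\ell^{a,0}$, $1\le\ell\le N$, are drawn independently from $\mu^0$. With independent copies of the noises, they evolve by
\begin{equation}\label{eq:filter}
x_\ell^{f,j}=\Psi(x_\ell^{a,j-1})+\xi_\ell^{j-1},\quad
y_\ell^{f,j}=h(x_\ell^{f,j})+\eta_\ell^j,\quad
x_\ell^{a,j}=T^{\hat\mu_N^{f,j}}_{Y^j}(x_\ell^{f,j},y_\ell^{f,j}).
\end{equation}
Here $\hat\mu_N^{f,j}$ is the empirical measure of the pairs $(x_\ell^{f,j},y_\ell^{f,j})$, and we write $\hat\mu_N^{a,j}$ for that of the $x_\ell^{a,j}$. Replacing $\hat\mu_N^{f,j}$ by the law of the forecast pair, given the observations, defines the mean-field laws $\tilde\mu^{f,j}$ and $\tilde\mu^{a,j}$. We write $\tilde\mu_N^{a,j}$ for the empirical measure of $N$ independent draws from $\tilde\mu^{a,j}$. We work under the hypotheses of \cite{JBHM}, with $n\ge2$.

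\begin{assumption}\label{ass}
The maps $\Psi$, $h$, and $f_i$ are Lipschitz, and each $f_i$ is continuously differentiable in $x$. The variables $X^0$, $\xi^j$, $\eta^j$ are independent, and their Euclidean norms are sub-Gaussian uniformly in $j$.
\end{assumption}

Put $\mathcal E_{J,N}=\max_{1\le j\le J}W_2(\hat\mu_N^{a,j},\tilde\mu_N^{a,j})$. For the synchronous coupling of the two ensembles, \cite[Theorem 4.8]{JBHM} gives
\begin{equation}\label{eq:source}
\P\Bigl(\mathcal E_{J,N}\le C_J\frac{(\log k)^{1+J/2}}{\sqrt N}\Bigr)\ge1-\frac1k,
\qquad \E\,\mathcal E_{J,N}\le\frac{C_J'}{\sqrt N},
\end{equation}
where the first bound requires $k\ge2$ and $N\ge(\log k)^2$. A filter is run for many steps, so the meaning of \eqref{eq:source} for the ensemble size depends on $C_J$ and $C_J'$. We address two questions:
\begin{enumerate}
\item How fast must these constants, and the required ensemble size, grow with $J$?
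\item Which properties of the model or of the features slow this growth?
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{JBHM}, which contains the only mean-field convergence theorem for the EnSMF that we know of. Its moment recursion raises the ensemble spread to the power $2n+1$ at each step. No lower bound on the constants is given there. Remarks 3.2 and 3.7 of that paper ask about long horizons, and name dissipation, observability, and ergodicity, possibly combined with a stabilized analysis map, as candidate hypotheses.

For the ensemble Kalman filter (EnKF), mean-field convergence goes back to Le Gland et al.\ \cite{LMT} and Mandel et al.\ \cite{MCB}. Del Moral, Nasri, and R\'emillard \cite{DNR} obtain time-uniform $N^{-1/2}$ bounds for its sample covariance in a class of linear-Gaussian models. Al-Jarrah et al.\ \cite{AHJMT} bound the error of an optimal transport filter in which independent particles are regenerated at each step.

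Explosion of an ensemble on a dissipative model is called catastrophic filter divergence \cite{HM,GM}. Kelly, Majda, and Tong \cite{KMT} proved that it occurs for the EnKF, with exponential growth, on a nonlinear model built for the purpose. Faster growth is familiar from explicit time stepping. Hutzenthaler, Jentzen, and Kloeden \cite{HJK} showed that, for superlinear drifts, doubly exponential growth on a rare event destroys the moment bounds of Euler's method. We use their comparison of growth against rarity in Subsection~\ref{sec:golden}. Tan and Chen \cite{TC} show that the Euler scheme for an ensemble Langevin sampler can diverge on a Gaussian target, through a superlinear term in the ensemble covariance. In our examples the dynamics are global contractions, and all superlinearity comes from the regressions \eqref{eq:theta}.

\subsection{Main Results}
Call the features \emph{complete} if they contain all available linear functions, that is,
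\[
f_i(x,y)=\bigl(x_{1:i-1},\,y,\,g_i(x,y)\bigr),
\]
where $g_i$ may be absent. Such an EnSMF enlarges the affine ansatz of the EnKF. Define
\[
\lambda_n=\frac1{2\sin\frac{\pi}{4n+2}},\qquad\text{so that}\quad \lambda_2=\frac{1+\sqrt5}2,\qquad\lambda_n\sim\frac{2n}\pi .
\]
Our upper bound (Theorem~\ref{thm:upper}) shows that \eqref{eq:source} always holds with
\begin{equation}\label{eq:orders}
C_J=\exp(O(n^J)),\qquad C_J'=\exp(O(Jn^J)).
\end{equation}
For linear $\Psi$ and complete features, $n$ can be replaced by $\lambda_n$. For complete features with bounded $g_i$, one can take $C_J=\exp(O(J^3))$. Three constructions, each available for every $n\ge2$, show that the bases $n$ and $\lambda_n$ cannot be lowered.

\begin{enumerate}
\item \emph{Doubly exponentially many particles can be necessary} (Theorem~\ref{thm:size}). There is a smooth strict contraction with Gaussian noise and complete features such that, for $J\ge2$ and $N_0\le N\le\exp(n^J)$, every coupling has $\mathcal E_{J,N}\ge\exp(n^J)$ with probability at least $9/10$. Hence the order of $\log C_J$ in \eqref{eq:orders} is optimal. The worst-case ensemble size beyond which $\P(\mathcal E_{J,N}\le1)\ge1/2$ is $\exp(\Theta(n^J))$.

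\item \emph{An exact mean-field limit does not prevent divergence} (Theorem~\ref{thm:as}). There is a stable linear-Gaussian model, with linear features that are not complete, whose mean-field EnSMF is the Kalman filter. For every $N\ge2$, the ensemble spread at time $j$ is almost surely $\exp(\Theta(n^j))$. The same model shows that the order of $\log C'_J$ in \eqref{eq:orders} is optimal.

\item \emph{The base $\lambda_n$ is optimal in expectation} (Theorem~\ref{thm:golden}). For every $1<\lambda<\lambda_n$, a stable linear-Gaussian model with uninformative observations and suitable complete features forces $C_J'\ge\exp(\lambda^J)$ for large $J$.
\end{enumerate}

\begin{remark}
These are worst-case statements as $J\to\infty$ with the model fixed, and the features in the examples are chosen for the purpose. Errors are absolute, as in \eqref{eq:source}; in the first example the mean-field spread itself grows doubly exponentially. We do not claim optimality for the multiplicative constants in the exponents, for the power of $\log k$, or for the exponent $J^3$.
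\end{remark}

\subsection{Notation and Basic Definitions}
We write $|\cdot|$ for Euclidean and Frobenius norms. For a random vector $u$, put $\|u\|=(\E|u|^2)^{1/2}$, and call $\sd(u)=\|u-\E u\|$ its \emph{spread}. The same notation applies to laws. An ensemble is regarded as a random vector on $\{1,\dots,N\}$ with the uniform measure, and a subscript $N$, as in $\|\cdot\|_N$ or $\Cov_N$, indicates this measure. For Lipschitz $\varphi$ we use the elementary inequalities
\begin{equation}\label{eq:basic}
\begin{gathered}
\sd(\varphi(u))\le\Lip(\varphi)\sd(u),\qquad |\sd(\mu)-\sd(\nu)|\le W_2(\mu,\nu),\\
\bigl|\|\varphi\|_{L^2(\mu)}-\|\varphi\|_{L^2(\nu)}\bigr|\le\Lip(\varphi)W_2(\mu,\nu).
\end{gathered}
\end{equation}
The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Constants $C$ may change from line to line and never depend on $j$, $J$, or $k$. Dependence on $N$ is indicated.

\section{Couplings and Proof Strategy}

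\subsection{Coupling to the Mean Field}
A \emph{coupling} is any realization of the measures $\tilde\mu_N^{a,j}$ on the probability space of the filter such that, given the observation path, each one is the empirical measure of $N$ independent draws from $\tilde\mu^{a,j}$. Our lower bounds hold for all couplings.

The upper bound uses the synchronous coupling of \cite{JBHM}. It starts from $v_\ell^{a,0}=x_\ell^{a,0}$ and reuses the noises in \eqref{eq:filter}:
\[
v_\ell^{f,j}=\Psi(v_\ell^{a,j-1})+\xi_\ell^{j-1},\qquad o_\ell^{f,j}=h(v_\ell^{f,j})+\eta_\ell^j,\qquad
v_\ell^{a,j}=T_{Y^j}^{\tilde\mu^{f,j}}(v_\ell^{f,j},o_\ell^{f,j}).
\]
We write $\tilde\mu_N^{f,j}$ for the empirical measure of the pairs $(v_\ell^{f,j},o_\ell^{f,j})$.

\subsection{Idea of the Proofs}
Suppose that the forecast has a large spread $s$, while some feature has spread of order one on the forecast. Any appreciable correlation between this feature and $x_i$ gives it a coefficient of order $s$. Equation \eqref{eq:update} then evaluates the feature at $(w,y^\star)$, which may be far from the data used in the regression. There the feature can be as large as $w_{i-1}$. The coordinates $w_1,\dots,w_n$ may therefore have spreads $s,s^2,\dots,s^n$. A contraction in the forecast step removes only a constant factor, so the spread follows $s\mapsto s^n$.

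With complete features, the $i$th coefficient is limited by the spread $\rho_i$ that remains in $x_i$ after linear regression on $x_{1:i-1}$. The analysis spreads are then at most of orders $\rho_1,\rho_1\rho_2,\dots,\rho_1\cdots\rho_n$. Nonlinear dynamics can turn the largest of these into $n$ uncorrelated coordinates of equal size, which restores the base $n$. Linear dynamics cannot do so, and the worst they can do is to reverse the order of the scales. On logarithms, taking partial sums and reversing is a linear map with leading eigenvalue $\lambda_n$.

\section{Proving the Upper Bounds}

\subsection{Statement of the Bounds}
We distinguish three cases and attach two sequences to each:
\begin{itemize}
\item[(G)] no further hypothesis: $H_j=G_j=n^j$;
\item[(L)] linear $\Psi$ and complete features: $H_j=G_j=\lambda_n^j$;
\item[(B)] complete features with bounded $g_i$: $H_j=j^2$ and $G_j=j^3$.
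\end{itemize}
In every case $\sum_{j\le J}H_j\le CG_J$. Constants in this section depend only on the dimensions, the numbers of features, $\sigma$, the constants in Assumption~\ref{ass}, and, in case (B), the bounds on the $g_i$.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds and use the synchronous coupling. In each of the cases \textup{(G)}, \textup{(L)}, and \textup{(B)}, for all $J\ge1$, $k\ge2$, and $N\ge\log k$,
\[
\P\Bigl(\mathcal E_{J,N}\le e^{CG_J}\frac{(\log k)^{(J+1)/2}}{\sqrt N}\Bigr)\ge1-\frac1k .
\]
Moreover, $\E\,\mathcal E_{J,N}\le(2+G_J/N)^{CG_J}N^{-1/2}$ for all $J,N\ge1$.
\end{theorem}

The coupling argument follows \cite{JBHM}. The new input is the control of the spread in the next two subsections.

\subsection{Controlling One Analysis Step}

\begin{lemma}\label{lem:reg}
Let $F$ be a random vector and $u$ a random variable, both square integrable, and let $\theta=[\Cov F]_\sigma^{-1}\Cov(F,u)$. For every vector $\beta$,
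\[
\Var(u-\theta^\top F)+\max\bigl\{\Var((\theta-\beta)^\top F),\ \sigma|\theta-\beta|^2\bigr\}\le\Var(u-\beta^\top F)+\sigma|\beta|^2 .
\]
\end{lemma}

\begin{proof}
The matrix $D=[\Cov F]_\sigma-\Cov F$ satisfies $0\preceq D\preceq\sigma I$. For $\mathcal J(\beta)=\Var(u-\beta^\top F)+\beta^\top D\beta$, completing the square gives
\[
\mathcal J(\beta)=\mathcal J(\theta)+(\theta-\beta)^\top[\Cov F]_\sigma(\theta-\beta).
\]
The claim follows because $[\Cov F]_\sigma$ dominates both $\Cov F$ and $\sigma I$.
\end{proof}

For a random vector $u\in\R^n$, let $V_i(u)^2$ be the product of the $i$ largest eigenvalues of $I+\Cov u$. Thus $1\le V_1(u)\le\dots\le V_n(u)$.

\begin{proposition}\label{prop:step}
Let $(x,y)\sim\pi$ be square integrable and let $w=T^\pi_{y^\star}(x,y)$. Uniformly in $\pi$ and $y^\star$:
\begin{enumerate}
\item[(a)] $1+\sd(w)\le C(1+\sd(x))^n$;
\item[(b)] for complete features, $V_i(w)\le C\prod_{q>n-i}V_q(x)$ for every $i$;
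\item[(c)] for complete features with bounded $g_i$, $1+\sd(w)\le C(1+\sd(x))$.
\end{enumerate}
\end{proposition}

\begin{proof}
For comparison vectors $\beta_i$, to be chosen, put
\[
\rho_i^2=\Var(x_i-\beta_i^\top f_i(x,y))+\sigma(1+|\beta_i|^2).
\]
By Lemma~\ref{lem:reg}, the residual $r_i=x_i-\theta_i^\top f_i(x,y)$ has spread at most $\rho_i$, and $|\theta_i|\le2\rho_i/\sqrt\sigma$. Since $w_i=r_i+\theta_i^\top f_i(w,y^\star)$ and $\rho_i\ge\sqrt\sigma$, we obtain $1+\sd(w_{1:i})\le C\rho_i(1+\sd(w_{1:i-1}))$. Therefore
\begin{equation}\label{eq:product}
1+\sd(w_{1:i})\le C\rho_1\cdots\rho_i .
\end{equation}
The choice $\beta_i=0$ proves (a).

For (b), minimize $\rho_i$ over the $\beta_i$ supported on the features $x_{1:i-1}$. The $\rho_i^2$ are then the successive Schur complements of $\sigma I+\Cov x$. By eigenvalue interlacing,
\[
\rho_1^2\cdots\rho_i^2=\det(\sigma I+\Cov x_{1:i})\le CV_i(x)^2 .
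\]
The number $V_i(w)^2$ is at most the sum of the principal $i\times i$ minors of $I+\Cov w$. By Hadamard's inequality and \eqref{eq:product}, the minor with index set $\mathcal I$ is at most $C\prod_{q\in\mathcal I}V_q(x)^2$. This product is largest for the last $i$ indices.

For (c), give the linear forms $\varphi$ on $\R^n\times\R^m$ the Hilbert norm defined by $[\varphi]^2=\Var\varphi(x,y)+\sigma|\varphi|^2$. We prove by induction on $i$ that
\begin{equation}\label{eq:forms}
\sd(\varphi(w,y^\star))\le C[\varphi]\quad\text{for all forms $\varphi$ in the variables }(x_{1:i},y).
\end{equation}
For $i=0$ the left side vanishes. Let $\beta_i$ be the orthogonal projection of the form $x_i$ onto the forms in $(x_{1:i-1},y)$, so that $\rho_i=[x_i-\beta_i]$. Write $(\theta_i-\beta_i)^\top f_i=\varphi_i+d_i^\top g_i$, with $\varphi_i$ a form in $(x_{1:i-1},y)$. Lemma~\ref{lem:reg} and the boundedness of $g_i$ give $|d_i|+[\varphi_i]\le C\rho_i$. By the induction hypothesis,
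\[
w_i-\beta_i(w,y^\star)=r_i+\varphi_i(w,y^\star)+d_i^\top g_i(w,y^\star)
\]
has spread at most $C\rho_i$. Orthogonality now gives \eqref{eq:forms}. Applying it to the coordinate forms proves (c).
\end{proof}

\subsection{Bounding the Spread over Time}
We measure the particle noise by
\[
\Xi_0=2+\|x^{a,0}\|_N,\qquad\Xi_j=2+\|\xi_\cdot^{j-1}\|_N+\|\eta_\cdot^j\|_N,\qquad R=\sup_{j\ge0}\frac1{j+1}\sum_{t=0}^j\Xi_t^2\ge4 .
\]
The $\Xi_t$ are independent, and $\E\exp(cN\Xi_t^2)\le e^N$ for some $c>0$. By Markov's inequality, the $j$th average exceeds $(2+u/N)/c$ with probability at most $e^{-(j+1)(N+u)}$. Summing over $j$ yields
\begin{equation}\label{eq:R}
\P\bigl(R>C(1+u/N)\bigr)\le e^{-u}\quad(u\ge0),\qquad(\E R^p)^{1/p}\le C(1+p/N)\quad(p\ge1).
\end{equation}

Let $M$ be the symmetric $n\times n$ matrix with entries $M_{iq}=\mathbf 1\{i+q>n\}$. For $\phi=\pi/(2n+1)$, a telescoping sum gives
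\begin{equation}\label{eq:perron}
\sum_{q=n-i+1}^n\sin(q\phi)=\frac{\cos((n-i+\frac12)\phi)-\cos((n+\frac12)\phi)}{2\sin(\phi/2)}=\lambda_n\sin(i\phi).
\end{equation}
By the Perron--Frobenius theorem, $\lambda_n$ is a simple eigenvalue of $M$ and equals its operator norm.

\begin{proposition}\label{prop:spread}
Put $\hat s_j=2+\sd(\hat\mu_N^{f,j})$ and $\tilde s_j=2+\sd(\tilde\mu^{f,j})$. For every observation path and every $j\ge1$,
\[
\prod_{t=1}^j\hat s_t\le R^{CH_j},\qquad\prod_{t=1}^j\tilde s_t\le e^{CH_j}.
\]
\end{proposition}

\begin{proof}
Let $S_j=1+\sd(\hat\mu_N^{a,j})$. The Lipschitz bounds on $\Psi$ and $h$ give $\hat s_j\le C\Xi_jS_{j-1}$. In case (G), Proposition~\ref{prop:step}(a) gives
\begin{equation}\label{eq:S}
\log S_j\le n\log S_{j-1}+C\log\Xi_j .
\end{equation}
Since $\Xi_j^2\le(j+1)R$, it follows that $\log S_j\le Cn^j\log R$.

In case (L), write $\Psi(x)=Ax$. Then
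\[
\Cov_N(x^{f,j})\preceq2A\Cov_N(x^{a,j-1})A^\top+2\Xi_j^2I,
\]
so $V_i(x^{f,j})\le\Xi_j^CV_i(x^{a,j-1})$. By Proposition~\ref{prop:step}(b), the nonnegative vectors $L_j=(\log V_i(x^{a,j}))_{i\le n}$ satisfy $L_j\le ML_{j-1}+C\log\Xi_j$ entrywise. Hence $|L_j|\le\lambda_n|L_{j-1}|+C\log\Xi_j$, and $\log S_j\le C\lambda_n^j\log R$.

In case (B), Proposition~\ref{prop:step}(c) and the concavity of the logarithm give $\log S_j\le C\sum_{t\le j}\log\Xi_t\le C(j+1)\log R$.

Summing over time proves the first bound. The second follows in the same way, with each $\Xi_j$ replaced by a constant.
\end{proof}

\subsection{Proof of the Main Upper Bound}
Let $F(x,y)=(x,f_1(x,y),\dots,f_n(x,y))$ and $D(\pi,\pi')=|\Cov(F_\sharp\pi)-\Cov(F_\sharp\pi')|$. With $s=2+\sd(\pi)$ and $s'=2+\sd(\pi')$, we have
\begin{equation}\label{eq:stab}
\begin{gathered}
\Lip(T^\pi_{y^\star})\le s^C,\qquad|T^\pi_{y^\star}(x,y)-x|\le s^C|y-y^\star|,\\
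|T^\pi_{y^\star}(x,y)-T^{\pi'}_{y^\star}(x,y)|\le(s+s')^CD(\pi,\pi')\,|y-y^\star|.
\end{gathered}
\end{equation}
These estimates are the content of \cite[Lemma 4.7]{JBHM}. Appendix~\ref{app:stab} recalls their derivation.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Sampling error.} Condition on the observations. By \eqref{eq:stab} and Proposition~\ref{prop:spread}, the pair $(v_\ell^{f,j},o_\ell^{f,j})$ is a fixed $e^{CH_j}$-Lipschitz function of the initial value and the noises of particle $\ell$. Consequently $\sd(\tilde\mu_N^{f,j})\le R^{CH_j}$. Also, the centered vectors $F(v_\ell^{f,j},o_\ell^{f,j})$ are i.i.d.\ with sub-Gaussian norm at most $e^{CH_j}$. Put $\Delta_j=D(\tilde\mu_N^{f,j},\tilde\mu^{f,j})$. Bernstein's inequality \cite[Section 2.8]{V}, applied to each entry, gives
\begin{equation}\label{eq:Delta}
\P\Bigl(\Delta_j>e^{CH_j}\bigl(\sqrt{u/N}+u/N\bigr)\Bigr)\le e^{-u},\qquad u\ge1 .
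\end{equation}

\emph{Innovations.} For the true system, put $\zeta_0=|X^0|$, $\zeta_j=|\xi^{j-1}|+|\eta^j|$, and $Z=1+\sum_{j=0}^J\zeta_j$. Then $\|Z\|_{\psi_2}\le CJ$. Let $d_j=\|v^{a,j}-X^j\|_N$. The Lipschitz bounds on $\Psi$ and $h$, followed by the second estimate in \eqref{eq:stab}, give
\[
\|o^{f,j}-Y^j\|_N\le C(d_{j-1}+\Xi_j+\zeta_j),\qquad d_j\le\tilde s_j^{\,C}(d_{j-1}+\Xi_j+\zeta_j).
\]
Since $d_0\le\Xi_0+\zeta_0$, Proposition~\ref{prop:spread} yields $\|o^{f,j}-Y^j\|_N\le R^{CH_j}Z$ for $j\le J$.

\emph{Closing the recursion.} Let $\varepsilon_j=\|x^{a,j}-v^{a,j}\|_N$. The two forecast ensembles are within $C\varepsilon_{j-1}$ of each other in $\|\cdot\|_N$. By the Cauchy--Schwarz inequality,
\[
D(\hat\mu_N^{f,j},\tilde\mu^{f,j})\le C\bigl(\hat s_j+\sd(\tilde\mu_N^{f,j})\bigr)\varepsilon_{j-1}+\Delta_j .
\]
Change first the argument of the analysis map and then its measure. By \eqref{eq:stab} and the preceding bounds, $\varepsilon_j\le R^{CH_j}Z(\varepsilon_{j-1}+\Delta_j)$. Since $\varepsilon_0=0$,
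\begin{equation}\label{eq:final}
\mathcal E_{J,N}\le\max_{j\le J}\varepsilon_j\le R^{CG_J}Z^J\sum_{j=1}^J\Delta_j .
\end{equation}

Suppose $N\ge\log k$. By \eqref{eq:R} and by \eqref{eq:Delta} with $u=\log(3kJ)$, each of the inequalities
\[
R\le C,\qquad Z\le CJ\sqrt{\log k},\qquad\sum_{j\le J}\Delta_j\le e^{CG_J}\sqrt{\log k/N}
\]
fails with probability at most $1/(3k)$. As $(CJ)^J\le e^{CG_J}$, this proves the first claim.

For the second claim, apply H\"older's inequality with three equal exponents to \eqref{eq:final}. The three $L^3$ norms are at most $(2+G_J/N)^{CG_J}$, $(CJ^{3/2})^J$, and $e^{CG_J}N^{-1/2}$.
\end{proof}

\section{Lower Bounds for Concrete Filters}

\subsection{Doubly Exponential Ensemble Size}\label{sec:size}
We write $\jb t=\sqrt{1+t^2}$.

\begin{theorem}\label{thm:size}
Let $n\ge2$, $m=1$, and $h(x)=\jb{x_1}$, and let all noises be standard Gaussian. There are a smooth $\Psi$ with $\Lip(\Psi)\le1/2$, a centered Gaussian $\mu^0$, smooth Lipschitz complete features, and an integer $N_0$ with the following property. For $0<\sigma\le1/4$, $J\ge2$, $N_0\le N\le\exp(n^J)$, and every coupling,
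\[
\P\Bigl(\max_{j\in\{J-1,J\}}W_2(\hat\mu_N^{a,j},\tilde\mu_N^{a,j})\ge\exp(n^J)\Bigr)\ge\frac9{10}.
\]
The same holds with $\tilde\mu^{a,j}$ in place of $\tilde\mu_N^{a,j}$.
\end{theorem}

\subsubsection{The Model and the Features}
The parameters $\omega$, $\delta$, $b$, $\epsilon$, $\tau_1$ will be fixed in this order, independently of $J$, $N$, and $\sigma$. Put
\[
c_i(t)=\cos\bigl((i-1)\omega\log\jb t\bigr),\qquad\psi_i(t)=t\,c_i(t),\qquad\psi=(\psi_1,\dots,\psi_n).
\]
The curve $\psi$ is Lipschitz and $\psi_1(t)=t$. Define
\[
\Psi(x)=\psi(ax_n),\qquad a=\frac1{2\Lip(\psi)}\le\frac12,\qquad\mu^0=\Nor\bigl(0,(\tau_1/a)^2I\bigr).
\]
Fix a smooth $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $b\in(0,1)$, let
\[
\Phi_2(x,y)=x_1\,\chi\Bigl(\frac1b\log\frac{\jb{x_1}}{\jb y}\Bigr),\qquad\Phi_i(x,y)=x_{i-1}-\psi_{i-1}(x_1)\quad(i\ge3).
\]
These functions are Lipschitz; for $\Phi_2$, note that $\jb{x_1}\le e^2\jb y$ wherever $\chi'\ne0$. They are also bounded on the noiseless forecast curve $\{(\psi(z),\jb z):z\in\R\}$. The features are $f_1=y$ and, for $i\ge2$,
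\[
f_i=(x_{1:i-1},y,g_i),\qquad g_i(x,y)=\tanh(x_1)\bigl(c_i(x_1)+\epsilon\sin y\bigr)+\epsilon\,\Phi_i(x,y).
\]
The term $c_i$ makes the coefficient of $g_i$ large, and $\Phi_i$ passes the amplification along the coordinates. The term $\sin y$ lets us bound the sampling error in this coefficient from below.

Set $K=10\sqrt{n+1}$. Call a random triple $(z,\xi,\eta)\in\R\times\R^n\times\R$ \emph{$\tau$-regular} if
\[
W_2\bigl(\Law(z/\tau),\Nor(0,1)\bigr)\le\delta,\qquad\|(\xi,\eta)\|\le K .
\]
Its forecast is $x=\psi(z)+\xi$, $y=\jb{x_1}+\eta$. No independence is assumed, so the definition also applies to ensembles. Write $\theta_1=\beta_1$ and $\theta_i=(\beta_i,\gamma_i)$ for $i\ge2$, where $\gamma_i$ is the coefficient of $g_i$.

\begin{lemma}\label{lem:regular}
There are $\omega>0$ and $\delta\in(0,1/10]$ such that the following holds for every $b\in(0,1)$, all sufficiently small $\epsilon\in(0,1)$, and all sufficiently large $\tau$. For the forecast of any $\tau$-regular triple and any $\sigma\le1/4$, the regularization in \eqref{eq:theta} is inactive, $|\beta_i|\le1$ for all $i$, and
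\[
\Cov\bigl((x_{1:i-1}/\tau,\ y/\tau,\ g_i(x,y))\bigr)\succeq\tfrac14I,\qquad\tau/2\le\gamma_i\le\tau\qquad(i\ge2).
\]
\end{lemma}

The proof is in Appendix~\ref{app:regular}. In the rest of this subsection, constants may depend on $n,\omega,\delta,b,\epsilon$, but not on $\tau$ or $\tau_1$.

A regular forecast satisfies $\|(x,y)\|\le C\tau$ and $\|g_i(x,y)\|\le C$. Hence \eqref{eq:update} gives $w_1=x_1-\beta_1(y-y^\star)$ and
\begin{equation}\label{eq:A}
\|w_i-\epsilon\gamma_i\Phi_i(w,y^\star)\|\le C\bigl(\tau+|y^\star|+\|w_{1:i-1}\|\bigr),\qquad i\ge2 .
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:B}
\begin{aligned}
|\Phi_2(w,y^\star)-w_1|&\le|w_1|\,\mathbf 1\bigl\{|\log\jb{w_1}-\log\jb{y^\star}|\le2b\bigr\}\le e^2\jb{y^\star},\\
|\Phi_i(w,y^\star)-w_{i-1}|&\le|w_1|\qquad(i\ge3).
\end{aligned}
\end{equation}

\subsubsection{Growth of the Mean-Field Law}
For a fixed observation path, let $z_j$ be $a$ times the last coordinate of a mean-field analysis particle at time $j-1$. In particular, $z_1/\tau_1\sim\Nor(0,1)$.

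\begin{proposition}\label{prop:mf}
One can fix $b$ and $\epsilon$ so that, for all sufficiently large $\tau_1$, the following holds on a set of observation paths of probability at least $0.99$. For every $j\ge2$ there is a number $\tau_j\ge\max\{\tau_1,\exp(12n^j)\}$ with
\[
W_2\bigl(\Law(z_j/\tau_j),\Nor(0,1)\bigr)\le\delta/40,\qquad\jb{Y^j}\le\tau_j^{2/3}.
\]
\end{proposition}

\begin{proof}
Let $c=a(\epsilon/2)^{n-1}\le1$ and $t_j=(c\tau_1)^{n^{j-1}}$. Since $\Psi$ is a contraction with $\Psi(0)=0$, we have $\E\jb{Y^j}\le C\tau_1$ for all $j$. By Markov's inequality and $n\ge2$, the event
\[
\jb{Y^1}\le\tau_1^{4/3},\qquad\jb{Y^j}\le t_j^{2/3}\quad\text{for all }j\ge2
\]
has probability at least $1-C\tau_1^{-1/3}$. Fix a path in this event.

Suppose inductively that $z_j$ is symmetric, that $\tau=\tau_j\ge t_j$, and that $\|z_j/\tau_j-z_1/\tau_1\|\le\delta/40$. Together with the fresh noises, $z_j$ forms a $\tau$-regular triple. Since $\psi$ is odd and $h$ is even, the forecast $(x,y)$ has the same law as $(-x,y)$. Every feature other than $y$ is odd in $x$, so $y$ has coefficient zero in every regression. Thus $w_1=x_1$, and $w$ is an odd function of $x$. It follows that $z_{j+1}=aw_n$ is symmetric.

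Put $\Gamma_i=\prod_{q=2}^i\epsilon\gamma_q\ge(\epsilon\tau/2)^{i-1}$. Since $|Y^j|\le\tau^{4/3}$, Equations \eqref{eq:A} and \eqref{eq:B} give $\|w_i\|\le C\tau^i$ by induction on $i$. They then give
\[
\Bigl\|\frac{w_2}{\Gamma_2}-w_1\Bigr\|\le C\tau^{1/3}+\|\Phi_2(w,Y^j)-w_1\|,\qquad
\Bigl\|\frac{w_i}{\Gamma_i}-\frac{w_{i-1}}{\Gamma_{i-1}}\Bigr\|\le C\quad(i\ge3).
\]
Define $\tau_{j+1}=a\Gamma_n\tau_j$. Then $c\tau_{j+1}\ge c^2\tau_j^n\ge(c\tau_j)^n$, and iterating from $j=1$ gives $\tau_{j+1}\ge t_{j+1}$. Moreover,
\begin{equation}\label{eq:shape}
\Bigl\|\frac{z_{j+1}}{\tau_{j+1}}-\frac{z_j}{\tau_j}\Bigr\|\le C\tau_j^{-2/3}+\frac{\|\Phi_2(w,Y^j)-w_1\|}{\tau_j}.
\end{equation}

For $j\ge2$, the last term is at most $e^2\tau_j^{-1/3}$ by \eqref{eq:B}. For $j=1$ we have $w_1\sim\Nor(0,\tau_1^2+1)$. On $\{|w_1|\ge1\}$, the indicator in \eqref{eq:B} confines $\log|w_1|$ to an interval of length at most $8b$. For a standard Gaussian $\mathsf Z$, the measure $\E[\mathsf Z^2;\log|\mathsf Z|\in\cdot\,]$ has a bounded density. The last term in \eqref{eq:shape} is therefore at most $C_0\sqrt b+1/\tau_1$, where $C_0$ is an absolute constant.

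Choose $b$ with $C_0\sqrt b\le\delta/80$, and then $\epsilon$ as in Lemma~\ref{lem:regular}. The sum over $j$ of all the other terms is at most $C\sum_{j\ge1}t_j^{-1/3}$, which is below $\delta/80$ for large $\tau_1$. This closes the induction. Finally, $t_j\ge\max\{\tau_1,\exp(12n^j)\}$ for all $j\ge2$ when $\tau_1$ is large.
\end{proof}

\subsubsection{Separating the Ensemble from Its Limit}
In its first two coordinates, the mean-field analysis law lies near a line of slope $\epsilon\gamma_2$. We show that an ensemble which is still accurate at time $J-1$ selects a different slope at time $J$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Condition on an observation path as in Proposition~\ref{prop:mf}, and put $\tau=\tau_J$. Then $N\le\exp(n^J)\le\tau^{1/12}$, and $\tau$ is as large as we wish once $\tau_1$ is large. It suffices to show that one of the two distances is at least $\tau^{1/12}$. Let $\gamma_2$ and $\hat\gamma_2$ be the mean-field and ensemble coefficients at time $J$.

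\emph{Step I: the previous ensemble.} Let $\nu_N$ be the image of $\tilde\mu_N^{a,J-1}$ under $x\mapsto ax_n/\tau$. Couple each of its $N$ points optimally with a standard Gaussian. By Markov's inequality, $\nu_N$ is within $\delta/4$ of the resulting Gaussian empirical measure with probability at least $0.99$. Choose $N_0\ge24$ so that, for $N\ge N_0$, that measure is within $\delta/4$ of $\Nor(0,1)$ with probability at least $0.99$.

On these two events, either $W_2(\hat\mu_N^{a,J-1},\tilde\mu_N^{a,J-1})\ge\delta\tau/2$ and we are done, or the ensemble $z_\ell=a(x_\ell^{a,J-1})_n$ satisfies
\begin{equation}\label{eq:good}
W_2\bigl(\Law_N(z/\tau),\Nor(0,1)\bigr)\le\delta .
\end{equation}

\emph{Step II: the fitted slope.} Condition on an ensemble at time $J-1$ that satisfies \eqref{eq:good}. The fresh particle noises are independent standard Gaussians. The event $\mathcal B=\{\|(\xi,\eta)\|_N\le K\}$ has probability at least $0.99$, and on it the ensemble triple is $\tau$-regular. We claim that
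\begin{equation}\label{eq:anti}
\P\bigl(\mathcal B\cap\{|\hat\gamma_2-\gamma_2|\le\tau^{5/6}\}\bigr)\le C\tau^{-1/48}.
\end{equation}

Let $g\in\R^N$ be the vector of forecast values of $g_2$. Let $P$ be the orthogonal projection of $\R^N$ onto the complement of the span of $\mathbf 1$, $z$, and $\jb z$. On $\mathcal B$, replacing $(x_1,x_2,y)/\tau$ by $(z,\psi_2(z),\jb z)/\tau$, while keeping $g$, changes the covariances by $O(1/\tau)$. By the covariance bound in Lemma~\ref{lem:regular}, it also changes the regression coefficients by $O(1/\tau)$. Thus
\[
\frac{\hat\gamma_2}\tau=\frac{\Cov_N(Pg,\psi_2(z)/\tau)}{\|Pg\|_N^2}+O(1/\tau).
\]
Since $\|g\|_N\le C$, the event in \eqref{eq:anti} implies $|\mathcal Q(g)|\le C\tau^{-1/6}$, where
\[
\mathcal Q(g)=\Cov_N(Pg,\psi_2(z)/\tau)-\frac{\gamma_2}\tau\|Pg\|_N^2 .
\]
The coefficients of $\mathcal Q$ do not depend on the fresh noises.

By \eqref{eq:good}, the fraction of indices with $|z_\ell|\ge\tau/2$ is at least $\P(|\mathsf Z|\ge1)-4\delta^2\ge1/4$. Since $I-P$ has trace at most $3$, at most five indices have $P_{\ell\ell}<1/2$. We can therefore fix an index $\ell$ with $|z_\ell|\ge\tau/2$ and $P_{\ell\ell}\ge1/2$.

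Condition on all fresh noises except $\eta_\ell$. This fixes every entry of $g$ except the $\ell$th. On $\mathcal B$, each noise has size at most $K\sqrt N\le K\tau^{1/24}$. For large $\tau$, the function $\Phi_2$ therefore vanishes at particle $\ell$, and the $\ell$th entry of $g$ has the form
\[
\alpha_0+\alpha_1\sin(\alpha_2+\eta_\ell),\qquad|\alpha_1|\ge\epsilon/2,
\]
with $\alpha_0,\alpha_1,\alpha_2$ fixed. As a function of this entry, $\mathcal Q$ is a quadratic polynomial whose leading coefficient has modulus at least $1/(4N)$. The entry must then lie within $C(N\tau^{-1/6})^{1/2}\le C\tau^{-1/24}$ of one of the two complex roots. The law of $\eta_\ell$ modulo $2\pi$ has a bounded density, so $\P(\sin(\alpha_2+\eta_\ell)\in\mathcal I)\le C|\mathcal I|^{1/2}$ for every interval $\mathcal I$. This proves \eqref{eq:anti}.

\emph{Step III: a separating function.} The function $\varphi(w)=w_1-w_2/(\epsilon\gamma_2)$ is $2$-Lipschitz for large $\tau$. Since $\jb{Y^J}\le\tau^{2/3}$, Equations \eqref{eq:A} and \eqref{eq:B} give
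\[
\|w_2-\epsilon\gamma_2w_1\|\le C\tau^{5/3},\qquad\|\hat w_2-\epsilon\hat\gamma_2\hat w_1\|_N\le C\tau^{5/3}
\]
for the mean-field analysis $w$ and, on $\mathcal B$, the analysis ensemble $\hat w$.

The first bound gives $\|\varphi\|_{L^2(\tilde\mu^{a,J})}\le C\tau^{2/3}$. By Markov's inequality, conditionally on the observations alone, the same bound with $10C$ holds for $\tilde\mu_N^{a,J}$ with probability at least $0.99$.

For the ensemble, Lemma~\ref{lem:regular} gives $\|\hat w_1\|_N\ge\sd_N(x_1-\hat\beta_1y)\ge\tau/2$. If $|\hat\gamma_2-\gamma_2|>\tau^{5/6}$, then
\[
\|\varphi\|_{L^2(\hat\mu_N^{a,J})}\ge\Bigl|1-\frac{\hat\gamma_2}{\gamma_2}\Bigr|\frac\tau2-C\tau^{2/3}\ge\frac{\tau^{5/6}}2-C\tau^{2/3}.
\]
By \eqref{eq:basic}, $W_2(\hat\mu_N^{a,J},\tilde\mu_N^{a,J})\ge\tau^{5/6}/8$ for large $\tau$.

The exceptional events have total probability at most $0.05+C\tau_1^{-1/48}\le0.1$. Each concerns only the observations and one of the two ensembles, so the union bound is valid for every coupling. For $\tilde\mu^{a,j}$ in place of $\tilde\mu_N^{a,j}$, omit the sampling estimates in Steps I and III.
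\end{proof}

\subsection{Almost Sure Divergence from the Kalman Filter}\label{sec:as}
In the next example the mean-field limit is exact, and the amplification is driven by sampling error alone. Let $m=1$, $a=1/(3\sqrt n)$, and
\[
\Sigma=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\oplus I_{n-2},\qquad\Sigma^a=\Sigma-\tfrac12e_2e_2^\top,\qquad Q=\Sigma-a^2\Sigma^a_{nn}\mathbf 1\mathbf 1^\top .
\]
The matrix $Q$ is positive definite, because $\Sigma\succeq I/3$ and $na^2\Sigma^a_{nn}\le1/6$. Consider
\begin{equation}\label{eq:lin}
\begin{gathered}
\Psi(x)=ax_n\mathbf 1,\qquad h(x)=\tfrac12(x_1+x_2),\\
\xi^j\sim\Nor(0,Q),\qquad\eta^j\sim\Nor(0,\tfrac14),\qquad\mu^0=\Nor(0,\Sigma^a),\\
f_1=0,\qquad f_i(x,y)=x_{i-1}-y\quad(i\ge2).
\end{gathered}
\end{equation}
Here $\Lip(\Psi)=1/3$.

\begin{theorem}\label{thm:as}
Let $n\ge2$ and $0<\sigma\le1$. For the model \eqref{eq:lin}, the mean-field law $\tilde\mu^{a,j}$ is the Kalman filter, and its covariance is $\Sigma^a$ for all $j$. For every $N\ge2$, the limit
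\[
\Lambda=\lim_{j\to\infty}n^{-j}\log\sd(\hat\mu_N^{a,j})
\]
exists and lies in $(0,\infty)$ almost surely. In particular, $\liminf_jn^{-j}\log W_2(\hat\mu_N^{a,j},\tilde\mu^{a,j})>0$ almost surely. Moreover, for every coupling and all sufficiently large $J$, depending on $N$,
\[
\log\E\,W_2(\hat\mu_N^{a,J},\tilde\mu_N^{a,J})\ge\tfrac12Jn^J\log n-C_Nn^J .
\]
\end{theorem}

\begin{proof}
\emph{The mean field.} Suppose that the state forecast is Gaussian with covariance $\Sigma$. Then $x_1,\ x_1+x_2,\ x_3,\dots,x_n$ are independent with unit variance. We have $\Var y=1/2$ and $\Cov(x,y)=e_2/2$, so the Kalman gain is $e_2$. Each $f_i$ with $i\ge2$ has variance $3/2$, and \eqref{eq:theta} gives $\theta_2=-1$ and $\theta_i=0$ otherwise. Hence $w=x+e_2(y^\star-y)$, whose law is the exact posterior, with covariance $\Sigma^a$. By the choice of $Q$, the next forecast again has covariance $\Sigma$.

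\emph{One ensemble step.} Let $s_j$ be the spread of the last coordinate of $\hat\mu_N^{a,j}$, and let $\mathcal F_j$ contain all randomness used up to the analysis at time $j$. Condition on $\mathcal F_j$. Write $u\in\R^N$ for the vector of last coordinates and put $s=s_j$. With $\kappa=(\xi_1+\xi_2)/2+\eta$, the next forecast ensemble is
\[
x_i=au+\xi_i,\qquad y=au+\kappa,\qquad F_i:=f_i(x,y)=\xi_{i-1}-\kappa .
\]
Thus the features do not depend on $u$. Equation \eqref{eq:update} reads $w_i-x_i=\theta_i(w_{i-1}-x_{i-1}+y-y^\star)$ for $i\ge2$. Consequently
\begin{equation}\label{eq:next}
s_{j+1}=\sd_N(x_n+\Gamma_ny),\qquad\Gamma_1=0,\quad\Gamma_i=\theta_i(1+\Gamma_{i-1}),\quad\theta_i=\frac{\Cov_N(F_i,x_i)}{\max\{\Var_NF_i,\sigma\}}.
\end{equation}

Let $t\ge1$ and suppose that $\rho:=as/(16t^3)\ge1$. Each $\Cov_N(F_i,u)/s$ is a centered Gaussian with variance at least $1/(4N)$. Hence there is $K_N\ge1$ such that, with probability at least $1-K_N/t$,
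\[
\sd_N(\kappa)\le t,\qquad\sd_N(\xi_i)\le t\quad(i\ge1),\qquad|\Cov_N(F_i,u)|\ge s/t\quad(i\ge2).
\]
On this event $|\theta_i|\ge(as/t-2t^2)/(4t^2)\ge2\rho$ for $i\ge2$. By induction, $|\Gamma_i|\ge2\rho^{i-1}$ for $i\ge2$. Since $t\le as/16$,
\begin{equation}\label{eq:growth}
s_{j+1}\ge2\rho^{n-1}(as-t)-(as+t)\ge\rho^n=\Bigl(\frac{as_j}{16t^3}\Bigr)^n .
\end{equation}

\emph{Escape.} For $q\ge0$, put $t_q=2^{q+2}K_N$ and $B_q=\log(16t_q^3/a)$. Let $B=\sum_{q\ge0}n^{-q}B_q<\infty$. Suppose $\log s_j\ge B$, and apply \eqref{eq:growth} at time $j+q$ with $t=t_q$. As long as all these applications succeed,
\[
n^{-q}\log s_{j+q}\ge\log s_j-\sum_{q'<q}n^{-q'}B_{q'}\ge n^{-q}B_q ,
\]
so the condition $\rho\ge1$ holds for the next one. The failure probabilities sum to at most $1/2$. Therefore
\begin{equation}\label{eq:escape}
\P\bigl(s_{j+q}\ge(e^{-B}s_j)^{n^q}\text{ for all }q\ge0\ \big|\ \mathcal F_j\bigr)\ge\tfrac12\qquad\text{on }\{s_j\ge e^B\}.
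\end{equation}

\emph{Entrance.} Suppose $s_j\le e^{B+1}$. After subtracting its sample mean, the next joint forecast ensemble is a Gaussian vector in the space of centered $N\times(n+1)$ arrays. It has a bounded mean and a fixed nondegenerate covariance. By \eqref{eq:next}, $s_{j+1}$ is a fixed continuous function of this array. The function is unbounded, as one sees by taking $y=0$ and $x_n$ large. Hence $\P(s_{j+1}>e^{B+1}\mid\mathcal F_j)\ge p_N$ for a constant $p_N>0$.

Together with \eqref{eq:escape}, this shows that the event $\{\liminf_jn^{-j}\log s_j>0\}$ has conditional probability at least $p_N/2$ given $\mathcal F_j$, for every $j$. By L\'evy's zero--one law, it has probability one.

\emph{The limit.} By \eqref{eq:S}, the sequence $n^{-j}\log S_j-C\sum_{t=1}^jn^{-t}\log\Xi_t$ is nonincreasing. The series converges because $R<\infty$ almost surely. So $n^{-j}\log S_j$ has a finite limit, which is positive since $S_j\ge s_j$. The pathwise claim about $W_2$ follows from \eqref{eq:basic}.

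\emph{The expectation.} Equation \eqref{eq:escape} with $j=0$ gives
\begin{equation}\label{eq:moment}
\E s_J\ge\tfrac12\bigl(e^{-Bn^J}\E s_0^{n^J}-1\bigr).
\end{equation}
The spread $s_0$ is at least $(2N)^{-1/2}$ times the distance between the last coordinates of two initial particles. Gaussian moments therefore give $\E s_0^p\ge(c_Np)^{p/2}$ with $c_N>0$. Since $\E\sd(\tilde\mu_N^{a,J})$ is bounded in $J$, Equation \eqref{eq:basic} completes the proof.
\end{proof}

\begin{remark}
For $n=2$, the model \eqref{eq:lin} is observable, because $h(x)$ and $h(\Psi(x))=ax_2$ determine $x$. Its signal is contractive and ergodic, and its features represent the exact update. These properties together thus do not imply time-uniform propagation of chaos for the EnSMF. Some further condition on the analysis map is needed. We do not estimate how the onset of divergence depends on $N$.
\end{remark}

\begin{remark}
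Remark 3.4 of \cite{JBHM} notes that moment assumptions can replace sub-Gaussianity in the bound in expectation. At least $n^J$ moments are required. Indeed, \eqref{eq:moment} holds for any $\mu^0$ with finite variance. If the last marginal of $\mu^0$ has an infinite moment of order $n^J$, then $\E\,\mathcal E_{J,N}=\infty$ for every $N\ge2$.
\end{remark}

\subsection{Linear Dynamics with Complete Features}\label{sec:golden}
It remains to show that $\lambda_n$ is the correct base in case (L). We use a reversal of the coordinates and observations that consist of noise.

\begin{theorem}\label{thm:golden}
Let $n\ge2$, $m=1$, $\Psi(x)=-\frac12(x_n,\dots,x_1)$, and $h=0$, and let $\mu^0$ and all noises be standard Gaussian. For every $\lambda\in(1,\lambda_n)$ there are smooth Lipschitz complete features and constants $\sigma_0>0$ and $N_0$ with the following properties. The mean-field EnSMF is the exact filter. For $0<\sigma\le\sigma_0$, $N\ge N_0$, every coupling, and all sufficiently large $J$, depending on $N$,
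\[
\E\,W_2(\hat\mu_N^{a,J},\tilde\mu_N^{a,J})\ge\exp(\lambda^J).
\]
\end{theorem}

For $\alpha\in(0,1)$, let $M_\alpha$ be the symmetric matrix with entries $\alpha^{i+q-n-1}\mathbf 1\{i+q>n\}$. It tends to $M$ as $\alpha\to1$. By \eqref{eq:perron} and the simplicity of $\lambda_n$, for $\alpha$ near $1$ its operator norm is an eigenvalue $\lambda_*>\lambda$ whose eigenvector $\mathsf e$ satisfies $0<\mathsf e_1<\dots<\mathsf e_n$.

Let $\mathsf v$ be uniform on $\mathcal A=\{e^q:q=-n,\dots,n\}$, and define
\[
\mathsf x_i=-\mathsf v^{\alpha^{n-i}},\qquad\mathsf c=\frac{\Cov(\mathsf x_1,1/\mathsf v)}{\Var(1/\mathsf v)}>0,\qquad\mathsf y=\mathsf x_1-\frac{\mathsf c}{\mathsf v}.
\]
As a Laurent polynomial in $\exp(\alpha^{n-1})$, the number $\mathsf c$ has at least $2n\ge4$ nonzero terms. The difference between two values of $\mathsf x_1$ has only two. Hence the $2n+1$ values of $\mathsf y$ are distinct for all but finitely many $\alpha$. Fix such an $\alpha$ near $1$.

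Choose smooth compactly supported functions $b_i$ with $b_i(\mathsf y)=\mathsf x_i$. Choose a smooth function $\phi$ that vanishes on $(-\infty,0]$ and equals $t^\alpha$ for $t\ge1$. The features are $f_1=y$ and
\[
f_i=(x_{1:i-1},y,g_i),\qquad g_i(x,y)=\phi(x_{i-1})+b_i(y)\qquad(i\ge2).
\]

A \emph{profile} is a vector $v\in\mathcal A^N$ in which the multiplicities of the $2n+1$ values differ by at most one. Powers of $v$ are taken entrywise, so $1/v$ is again a profile. For $t\in(0,\infty)^n$, an ensemble with coordinate vectors $w_1,\dots,w_n\in\R^N$ has \emph{type $(t,v)$} if
\[
\bigl\|w_i/t_i-v^{\alpha^{i-1}}\bigr\|_\infty\le\delta\qquad\text{for all }i .
\]

\begin{lemma}\label{lem:steer}
There are $\delta,\sigma_0>0$, $N_0$, $C$, and $L_0$ such that the following holds for $\sigma\le\sigma_0$ and $N\ge N_0$. An ensemble of type $(t,v)$ has spread at least $t_n/C$. Suppose that the analysis ensemble has type $(t,v)$, where all entries of $\log t$ and all successive increments of $M_\alpha\log t$ are at least $L_0$. Then, with conditional probability at least a constant $p_N>0$, the next analysis ensemble has type $(t',1/v)$ for some $t'$ with $|\log t'-M_\alpha\log t|\le C$.
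\end{lemma}

The proof is in Appendix~\ref{app:steer}.

\begin{proof}[Proof of Theorem~\ref{thm:golden}]
If the mean-field state forecast is Gaussian with covariance a multiple of $I$, then $x_i$ is independent of $f_i(x,y)$. All $\theta_i$ vanish, and the analysis law equals the forecast law. This is the exact update because $h=0$. The form of the forecast is preserved, and its spread stays bounded.

Fix a profile $v$ and a large $L$. With positive probability, the initial ensemble has type $(t^0,v)$ with $\log t^0=L\mathsf e$. After $j$ successful applications of Lemma~\ref{lem:steer}, the scales $t^j$ satisfy
\[
|\log t^j-L\lambda_*^j\mathsf e|\le\frac{C\lambda_*^j}{\lambda_*-1}.
\]
The entries of $\mathsf e$ are positive and strictly increasing. For $L$ large, independently of $j$, the hypotheses of the lemma therefore continue to hold, and the spread is at least $\exp(\lambda_*^j)$. Consequently
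\[
\P\bigl(\sd(\hat\mu_N^{a,J})\ge\exp(\lambda_*^J)\bigr)\ge c_Np_N^J
\]
for some $c_N>0$. By \eqref{eq:basic}, the expected distance is at least $c_Np_N^J\exp(\lambda_*^J)-C$. This exceeds $\exp(\lambda^J)$ for large $J$.
\end{proof}

\appendix
\section{Auxiliary Results}

\subsection{Stability of the Analysis Map}\label{app:stab}
Lemma~\ref{lem:reg} with $\beta=0$ gives $|\theta_i(\pi)|\le Cs$. Induction over the coordinates in \eqref{eq:update} then gives the first two estimates in \eqref{eq:stab}.

For the third, let $A_i$ and $a_i$ be the regularized matrix and the cross-covariance in \eqref{eq:theta}, and use primes for $\pi'$. Then
\[
A_i(\theta_i-\theta_i')=(a_i-a_i')-(A_i-A_i')\theta_i'.
\]
The map $[\,\cdot\,]_\sigma$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. Hence $|\theta_i-\theta_i'|\le Cs'D(\pi,\pi')$. The estimate follows by induction from the second estimate in \eqref{eq:stab} and the identity
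\[
w_i-w_i'=-(\theta_i-\theta_i')^\top\bigl(f_i(x,y)-f_i(w,y^\star)\bigr)+\theta_i'^\top\bigl(f_i(w,y^\star)-f_i(w',y^\star)\bigr).
\]

\subsection{Auxiliary Result for Subsection~\ref{sec:size}}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Put $U=(x/\tau,\ y/\tau,\ g_2(x,y),\dots,g_n(x,y))$. We compare it with
\[
\mathcal V(u,\vartheta)=\Bigl(\bigl(u\cos((i-1)\vartheta)\bigr)_{1\le i\le n},\ |u|,\ \bigl(\sgn(u)\cos((i-1)\vartheta)\bigr)_{2\le i\le n}\Bigr).
\]
Let $\Sigma_*=\Cov\mathcal V(\mathsf Z,\vartheta)$, where $\mathsf Z$ is standard Gaussian and $\vartheta$ is an independent uniform angle. Under $\Sigma_*$, the regressors for each coordinate are uncorrelated, and their variances belong to $\{1,\frac12,1-\frac2\pi\}$. All regression coefficients vanish, except that the one corresponding to $g_i$ equals $\E|\mathsf Z|\in(\frac12,1)$.

Hence $\Sigma_*$ has an open neighborhood $\mathcal U$ on which the regressor covariances dominate $I/4$, the linear coefficients have norm at most $1$, and the coefficient of $g_i$ lies in $[\frac12,1]$. If $\Cov U\in\mathcal U$ and $\tau\ge1$, then also $\Cov f_i\succeq I/4$. The regularization is then inactive, and the conclusions follow by rescaling. It remains to arrange that $\Cov U\in\mathcal U$.

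The first and second moments of $\mathcal V(\mathsf Z,\omega\log|\mathsf Z|+\vartheta_0)$ are finite sums of terms
\[
\E\bigl[p(\mathsf Z)e^{\mathrm iq(\omega\log|\mathsf Z|+\vartheta_0)}\bigr],
\]
with $p(\mathsf Z)$ integrable and $q\in\mathbb Z$. The terms with $q=0$ give the moments for a uniform angle. The others tend to zero as $\omega\to\infty$, uniformly in $\vartheta_0$, by the Riemann--Lebesgue lemma. Fix $\omega$ so large that the compact set
\[
\mathcal K=\bigl\{\Cov\mathcal V(\mathsf Z,\omega\log|\mathsf Z|+\vartheta_0):\vartheta_0\in[0,2\pi]\bigr\}
\]
lies in $\mathcal U$.

First let $\epsilon=0$, so that $b$ plays no role. Consider any sequence of regular triples with $\delta\to0$ and $\tau\to\infty$. Pass to a subsequence along which $\omega\log\tau\to\vartheta_0$ modulo $2\pi$. Then $z/\tau\to\mathsf Z$ in $W_2$, and $(\xi,\eta)/\tau\to0$ in $L^2$. Since $\P(\mathsf Z=0)=0$, the vector $U$ converges in law to $\mathcal V(\mathsf Z,\omega\log|\mathsf Z|+\vartheta_0)$. Its covariance converges as well, because $|U|^2$ is uniformly integrable. Consequently, for all small $\delta$ and large $\tau$, the matrix $\Cov U$ lies in a fixed compact neighborhood of $\mathcal K$ inside $\mathcal U$. Fix such a $\delta\le1/10$.

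Finally, fix $b$. Each $\Phi_i$ is Lipschitz and is bounded on the noiseless forecast curve, so $\|\Phi_i(x,y)\|\le C_b$ for every regular triple. Restoring the terms in $\epsilon$ thus changes $U$ by at most $C_b\epsilon$ in $L^2$. For small $\epsilon$, its covariance remains in $\mathcal U$.
\end{proof}

\subsection{Auxiliary Result for Subsection~\ref{sec:golden}}\label{app:steer}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
The spread of $v^{\alpha^{n-1}}$ is bounded below over all profiles with $N\ge2n+1$. This proves the first claim for small $\delta$. Below, $O(\cdot)$ is meant entrywise.

\emph{The event.} Put $r_i=t_{n+1-i}/2$. Require all entries of the particle process noises to lie in $[-1,1]$. For large $L_0$, the forecast then satisfies
\[
\bigl\|x_i/r_i+v^{\alpha^{n-i}}\bigr\|_\infty\le2\delta .
\]
If $\delta<e^{-n}/2$, all forecast entries are negative, and $g_i(x,y)=b_i(y)$. Define
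\[
c=\frac{\Cov_N(x_1/r_1,1/v)}{\Var_N(1/v)},\qquad y^\circ=\frac{x_1}{r_1}-\frac cv .
\]
Require further that $\|y-y^\circ\|_\infty\le\delta'$ and $|y^\star|\le\delta'$, where $\delta'\le\delta$ is chosen below. The vector $y^\circ$ is bounded. Since $h=0$, the entries of $y$ and the observation $y^\star$ are independent standard Gaussians, independent of $x$ and of the past. All the requirements therefore hold with probability at least some $p_N>0$.

\emph{The coefficients.} The functions $1,\mathsf v^{-1},\mathsf x_1,\dots,\mathsf x_n$ are, up to sign, $n+2$ distinct powers of $\mathsf v$. A nontrivial combination of them has at most $n+1$ positive zeros, so they are linearly independent on $\mathcal A$. Hence $(\mathsf x_1,\dots,\mathsf x_n,\mathsf y)$ has a nonsingular covariance. In the regression of $\mathsf x_i$ on $(\mathsf x_{1:i-1},\mathsf y,b_i(\mathsf y))$, the last coefficient is $1$ and the others vanish.

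For small $\delta$ and large $N_0$, the empirical covariances of the variables $x_i/r_i$, $y$, $b_i(y)$, and $1/v$ are as close as we wish to their reference values. As $r_i\ge1$, the regularization is then inactive for all $\sigma$ below some $\sigma_0>0$. Moreover, $c\in[\mathsf c/2,2\mathsf c]$. In the regression for $x_i$, the coefficient $\gamma_i$ of $g_i$ lies in $[r_i/2,2r_i]$, that of $x_q$ is $O(r_i/r_q)$, and that of $y$ is $O(r_i)$. We now fix $\delta$, $N_0$, and $\sigma_0$. The implied constants do not depend on $N$, $\delta'$, or $L_0$.

\emph{The new ensemble.} Set $t_0'=1$, $t_1'=cr_1$, and $t_i'=\gamma_i(t_{i-1}')^\alpha$ for $i\ge2$. Then
\[
\log t_i'=\log t_{n+1-i}+\alpha\log t_{i-1}'+O(1),
\]
which gives $\log t'=M_\alpha\log t+O(1)$. In particular, $t_{i-1}'/t_i'=O(e^{-L_0})$ for every $i\ge1$.

The vector $y^\circ$ is uncorrelated with $1/v$, so the regression coefficient of $x_1/r_1$ on $y^\circ$ equals $1$. For $y=y^\circ$ and $y^\star=0$, we would obtain exactly $w_1=cr_1/v$. On our event, therefore, $w_1/t_1'=1/v+O(\delta')$.

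Let $i\ge2$, and suppose that for each $q<i$ the entries of $w_q/t_q'$ are bounded above and below by positive constants. Then $w_q/r_q=O((t_{q-1}')^\alpha)$, and \eqref{eq:update} gives
\[
w_i=\gamma_i\phi(w_{i-1})+O\bigl(r_i(t_{i-2}')^\alpha\bigr).
\]
All entries of $w_{i-1}$ exceed $1$ when $L_0$ is large. Dividing by $t_i'$ gives
\[
\frac{w_i}{t_i'}=\Bigl(\frac{w_{i-1}}{t_{i-1}'}\Bigr)^\alpha+O(e^{-\alpha L_0}).
\]
By induction, $w_i/t_i'=(1/v)^{\alpha^{i-1}}+O(\delta'+e^{-\alpha L_0})$ for all $i$. Choosing $\delta'$ small and $L_0$ large makes this error at most $\delta$.
\end{proof}

\end{document}
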